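# The Price of Clipping in Universal Adversarial Perturbations: Optimal Transferability Gap and Hardness for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal adversarial perturbation (UAP) is added to many images, and each sum is clipped to the valid pixel range. Jin et al. (2026) bound the transferability gap of UAPs in terms of the size $\varrho$ of the clipped-off part, but their bound does not vanish as the sample size $n$ grows. We determine the cost of clipping for a known binary linear classifier on $d$ pixels, with a bounded, monotone, $L$-Lipschitz margin loss. First, every algorithm confined to a fixed box has gap $O(\sqrt{(1+D)/n})$, where $D=d\ln(1+\min\{L^2\varrho^2/d,\,d\})$. Second, this rate is optimal when $d\ge64$, the budget is $\varepsilon\le1/8$, and $1/L\le\varrho\le\varepsilon\sqrt d/4$. In the worst case, the gap and the optimization error of any algorithm add up to $\Omega(\min\{1,\sqrt{D/n}\})$. Third, it is NP-hard to distinguish datasets on which one UAP fools every image from datasets on which none fools more than half. This holds for a constant number of gray levels, and also under the expected constraint of Jin et al. A trivial attack achieves half of the optimum, so the ratio $1/2$ is exact.

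## Introduction

Image classifiers can be misled by small changes to their input (Goodfellow, Shlens, and Szegedy 2014). A UAP is a single such change, computed from known samples and intended to work on unknown ones (Moosavi-Dezfooli et al. 2017a). Its transferability gap is the expected difference between its average losses on the two.

Every UAP algorithm must handle perturbed images that leave $[0,1]^d$. Jin et al. (2026) made this clipping step an object of theory. They call the removed part the *reflected vector*, and they replace the sample-dependent constraint by its expectation. For their noisy algorithm SUAP, they state a gap bound with an additive term $2\varrho$, where $\varrho$ bounds the reflected vector. This term does not depend on $n$, and the bound says nothing about the strength of the attack. **Earlier work is discussed in Appendix B.**

We ask how far such guarantees can be improved. To isolate clipping, we take the victim to be a known binary linear classifier. Without clipping, a perturbation then acts through one scalar. The gap is $O(n^{-1/2})$ in every dimension, and the best fooling rate is found by sorting. At most half of a balanced, correctly classified dataset can be fooled (Moosavi-Dezfooli et al. 2017b). Clipping changes all three facts.

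Our contributions are as follows.

- For linear victims and bounded monotone losses, we replace the additive term by a bound that vanishes with $n$. It is at most $C(1+L\varrho)/\sqrt n$ and holds for every algorithm confined to a fixed box. (Main result 1, Theorem 1)
- We prove a matching lower bound, including the logarithmic factors, for $d\ge64$, $\varepsilon\le1/8$ and $1/L\le\varrho\le\varepsilon\sqrt d/4$. It applies to all algorithms, although the victim is correct on every clean image and a better perturbation lies inside the expected constraint. (Main result 2, Theorem 2)
- We prove that fooling more than half of a dataset is NP-hard even when all of it can be fooled, with or without the expected constraint. The images use a large constant number of gray levels. (Main result 3, Theorem 3)

## Transferability Gap under Clipping

### Notation and terminology

A sample is $z=(x,y)\in[0,1]^d\times\{\pm1\}$, and a perturbation is $r\in[-\varepsilon,\varepsilon]^d$ with $\varepsilon\le1$. The point $x+\Pi_xr$ is the coordinatewise projection of $x+r$ onto $[0,1]^d$. The reflected vector $v(x,r)=r-\Pi_xr$ has coordinates
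$$v_j(x,r)=(x_j+r_j-1)_+-(-x_j-r_j)_+ .$$
The *expected constraint* is the box
$$\mathbb E\mathcal K=\prod_j\big[-\mathbb E\min\{\varepsilon,x_j\},\ \mathbb E\min\{\varepsilon,1-x_j\}\big].$$
Norms are Euclidean unless marked, $[m]=\{1,\dots,m\}$, and $c,C>0$ denote absolute constants.

The victim has score $f(x)=\langle w,x\rangle-w_0$ with $\|w\|=1$. The attacker maximizes the loss
$$\ell(r,z)=\psi\big(-y\,f(x+\Pi_xr)\big),$$
where $\psi:\mathbb R\to[0,1]$ is nondecreasing and $L$-Lipschitz. The value $L=\infty$ means that no continuity is assumed. Write $R(r)=\mathbb E\,\ell(r,z)$, and write $R_Z(r)$ for the average over $n$ independent samples $Z$.

**Definition 1.** Let $\hat r$ be the output of a possibly randomized algorithm, and let $\mathcal K$ be a box. The white-box transferability gap, the regret and the optimization error are
$$\tau_W=\big|\mathbb E[R_Z(\hat r)-R(\hat r)]\big|,\qquad \mathrm{Reg}=\sup_{\mathcal K}R-\mathbb ER(\hat r),\qquad \xi=\mathbb E\big[\sup_{\mathcal K}R_Z-R_Z(\hat r)\big].$$

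**Remark 1.** An algorithm that ignores its data has $\tau_W=0$, so a lower bound must also account for attack strength. Since $\mathbb E\sup_{\mathcal K}R_Z\ge\sup_{\mathcal K}R$, we always have
$$\tau_W+\xi\ge\mathrm{Reg}. \tag{1}$$

Our lower bounds use the *mean-brightness victim*
$$f_0(x)=d^{-1/2}\Big(\sum_jx_j-d/2\Big).$$
They also use one family of losses. Let $\chi$ be the odd function equal to $t-t^2/4$ on $[0,2]$ and to $1$ on $[2,\infty)$. Put
$$\psi_L(t)=\tfrac12\big(1+\chi(Lt)\big),\qquad \psi_\infty(t)=\mathbf 1\{t>0\}.$$
For finite $L$, the loss is $L$-Lipschitz and smooth in the image for each label, the kind of regularity that Jin et al. assume. For $L=\infty$, $R$ is the fooling rate. In both cases
$$\psi_L(t)+\psi_L(-t)\le1, \tag{2}$$
with equality when $L<\infty$ or $t\neq0$.

### Reflected vector on the expected constraint

The size of the reflected vector has to be treated as a parameter, because no choice of constraint makes it small in general.

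**Proposition 1** (Proved in Appendix A.1)**.** *Let $x$ be uniform on $\{0,1\}^d$. Then $\mathbb E\mathcal K=[-\varepsilon/2,\varepsilon/2]^d$, and every perturbation satisfies $\|v(x,r)\|^2\ge\|r\|^2/2$ with probability at least $1/2$.*

**Remark 2.** At a corner of $\mathbb E\mathcal K$ this gives $\|v\|\ge\varepsilon\sqrt{d/8}$ with probability at least $1/2$. Theorem 2 of Jin et al., read in the Euclidean norm, bounds this probability by $e^{-d/4}$. That theorem therefore fails as stated for $d\ge3$. We do not use it.

## Bound the White-box Transferability Gap via the Reflected Vector

For $\varrho>0$, define
$$M=L\varrho,\qquad D=d\ln\big(1+\min\{M^2/d,\ d\}\big),\qquad \Gamma=\min\Big\{1,\sqrt{(1+D)/n}\Big\}.$$

**Theorem 1** (Main result 1, proved in Appendix A.2)**.** *Let $f$ and $\psi$ be as above. Let $\mathcal K\subseteq[-\varepsilon,\varepsilon]^d$ be a fixed box with $\mathbb E\max_{r\in\mathcal K}\|v(x,r)\|^2\le\varrho^2$. Then, for either sign,*
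$$\mathbb E\sup_{r\in\mathcal K}\pm\big(R_Z(r)-R(r)\big)\le C\,\Gamma .$$
*Hence every algorithm with output in $\mathcal K$ has $\tau_W\le C\Gamma$ and $\mathrm{Reg}\le\xi+C\Gamma$.*

**Remark 3.** The choice $\mathcal K=[-\varepsilon,\varepsilon]^d$, $\varrho=\varepsilon\sqrt d$ covers every algorithm, including SUAP at any step size and stopping time. The rate has four regimes.

| Size of the reflected vector | Order of $\sqrt{1+D}$ |
|---|---|
| $L\varrho\le1$ | $1$ |
| $1\le L\varrho\le\sqrt d$ | $L\varrho$ |
| $\sqrt d\le L\varrho\le d$ | $\sqrt{d\ln(1+L^2\varrho^2/d)}$ |
| $L\varrho\ge d$, including the fooling rate | $\sqrt{d\ln(1+d)}$ |

## Lower Bound for All UAP Algorithms

### Construct a code from clipped pixels

The first ingredient is the extraction property of Gillibert, Lachmann, and Müllner (2020). We need only a crude version.

**Lemma 1** (Proved in Appendix A.3)**.** *For every $m\ge2$ there are positive integers $G\le m/2$ and $K$ with $GK\ge c\,m\ln m$, and vectors $\mathsf c(g,j)\in\{\pm1\}^K$ for $g\in[G]$, $j\in[m]$, with the following property. For all $u_1,\dots,u_G\in\{\pm1\}^K$, some injection $\pi:[G]\to[m]$ satisfies $\mathsf c(g,\pi(g))=u_g$ for every $g$.*

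Darkening a pixel of value $a$ by $s$ leaves $(a-s)_+$. The next identity shows that a sum of these monotone responses can read one selected sign and cancel all the others.

**Lemma 2** (Proved in Appendix A.4)**.** *Let $G\le m/2$, $g\in[G]$, $\alpha\in\{\pm1\}^m$, and let $\pi:[G]\to[m]$ be injective. Set $a_{j,\pm}=2g\pm\alpha_j$. Set $s_{\pi(h),\pm}=2h\mp1$ for $h\in[G]$, and $s_{j,\pm}=0$ for all other $j$. All these numbers lie in $[0,2m]$, and*
$$\sum_{j,\pm}(a_{j,\pm}-s_{j,\pm})_+=\phi(g)+\alpha_{\pi(g)},\qquad \phi(g)=4g(m-G)+2g(g-1)+1 .$$
*Moreover $0\le\phi(g)\le4gm=\sum_{j,\pm}a_{j,\pm}$.*

### Bound the regret from below

We combine many copies of this code through a Hadamard matrix, so that a Lipschitz loss can detect the signal. Further pixels give each clean image a margin, which clipping then erases.

**Theorem 2** (Main result 2, proved in Appendix A.5)**.** *Let $d\ge64$, $\varepsilon\le1/8$, $0<\varrho\le\varepsilon\sqrt d/4$, and $L\in(0,\infty]$ with $L\varrho\ge1$. Take the victim $f_0$, the loss $\psi_L$, and the box $\mathcal K=[-\varrho/\sqrt d,\varrho/\sqrt d]^d$. For every $n\ge1$ and every algorithm with output in $[-\varepsilon,\varepsilon]^d$, there is a distribution such that:*

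1. *$y f_0(x)\ge\varrho/64$ for every clean sample;*
2. *$\mathcal K\subseteq\mathbb E\mathcal K$, and $\|v(x,r)\|\le\varrho$ for all $x$ and all $r\in\mathcal K$;*
3. *$\tau_W+\xi\ge\mathrm{Reg}\ge c\,\Gamma$.*

Now take $\varrho=\varepsilon\sqrt d$ in Theorem 1 and $\varrho=\varepsilon\sqrt d/4$ in Theorem 2. The two values of $D$ differ by a factor of at most $16$, which gives the following.

**Corollary 1.** *Let $d\ge64$, $\varepsilon\le1/8$ and $L\varepsilon\sqrt d\ge4$. For the victim $f_0$, the loss $\psi_L$ and the box $[-\varepsilon,\varepsilon]^d$, both the minimax regret and the worst-case gap of every empirical maximizer are*
$$\Theta\left(\min\left\{1,\sqrt{\frac{d\ln(1+\min\{L^2\varepsilon^2,d\})}{n}}\right\}\right).$$

**Remark 4.** Coming within a small $\alpha$ of the best fooling rate thus takes $\Theta(d\ln d/\alpha^2)$ samples. Without clipping, $O(1/\alpha^2)$ samples suffice. Added noise or early stopping can push the gap below $c\Gamma$, but in the worst case the optimization error then makes up the difference.

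## Hardness of UAP with a Fixed Constraint

We now give the attacker a dataset $Z$ and ask for a maximizer of $R_Z$. Over $[-\varepsilon,\varepsilon]^d$ this is problem (1) of Jin et al. Half of the optimum is easy to reach.

**Proposition 2** (Proved in Appendix A.6)**.** *For any box $\mathcal K$, let $r^+$ and $r^-$ be corners that respectively maximize and minimize each $w_jr_j$. Then $\max\{R_Z(r^+),R_Z(r^-)\}\ge\frac12\sup_{\mathcal K}R_Z$.*

To show that this cannot be improved, we start from a gap problem for Boolean inequalities.

**Lemma 3** (Proved in Appendix A.7)**.** *There are integer constants $A\ge q\ge1$ for which the following problem is NP-hard. The input is an integer $k$ and a list of vectors $c_i\in\mathbb Z^m$, where $m=qk$, $\|c_i\|_1\le A$, and the average of the $c_i$ is $\mathbf 1/k$. The task is to distinguish two cases:*

- *some $b\in\{0,1\}^m$ with $|b|=k$ ones satisfies $\langle c_i,b\rangle\ge1$ for all $i$;*
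- *every $b\in\{0,1\}^m$ with $k$ ones satisfies at most half of these inequalities.*

Consider a pixel that is nearly white in one class and nearly black in the other. A perturbation can use it against either class, but not against both. Such pixels act as the Boolean variables.

**Theorem 3** (Main result 3, proved in Appendix A.8)**.** *For every rational $\varepsilon\in(0,1/8]$ there is an integer $\Lambda$ with the following property. Consider class-balanced datasets $Z$ whose pixel values are multiples of $1/\Lambda$ and whose samples all satisfy $yf_0(x)\ge\varepsilon\sqrt d/10$. Let $\mathcal K$ be $[-\varepsilon,\varepsilon]^d$, or let it be the expected constraint of the uniform distribution on $Z$. In either setting, for the victim $f_0$, it is NP-hard to distinguish*
$$\max_{\mathcal K}R_Z=1\qquad\text{from}\qquad\max_{\mathcal K}R_Z\le\tfrac12 .$$
*This holds for the fooling rate, and for every loss $\psi_L$ with $L\ge2\Lambda\sqrt d$.*

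**Remark 5.** There is no slack on either side. Suppose that a perturbation in $\mathcal K$ fools the whole dataset. Unless P = NP, no polynomial-time algorithm can guarantee to fool even one image more than half. The same holds for randomized algorithms, such as SUAP run for polynomially many steps, unless RP = NP.

## Conclusions

For linear victims, the reflected vector determines the worst-case statistical cost of a UAP. The cost is $\Gamma$, which vanishes with $n$ and cannot be improved in the range of Theorem 2. Clipping also makes it possible to fool both classes at once, but finding such a perturbation is NP-hard, even inside the expected constraint.

The lower bounds limit any general theory that includes linear victims. The upper bound does not cover deep networks. The hard instances are synthetic: Theorem 2 uses real pixel values, and the constant $\Lambda$ in our proof is far larger than $255$.

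## Appendix A. Proofs

### A.1 Proof of Proposition 1

The formula for $\mathbb E\mathcal K$ follows from the definition. For binary $x$, one of $v_j(x,r)$ and $v_j(\mathbf 1-x,r)$ equals $r_j$, and the other is $0$. Hence $\|v(x,r)\|^2+\|v(\mathbf 1-x,r)\|^2=\|r\|^2$. The two terms have the same distribution. ∎

### A.2 Proof of Theorem 1

We use the following standard facts (Vershynin 2018).

- **VC bound.** A class of sets of VC dimension $V\ge1$ has expected uniform deviation at most $C\sqrt{V/n}$.
- **Sudakov–Fernique.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Gaussian concentration.** If $F_1,\dots,F_N$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_l F_l\le\max_l\mathbb EF_l+\sigma\sqrt{2\ln N}$.

The bound is trivial when $\Gamma=1$, so it suffices to prove it with $\sqrt{(1+D)/n}$.

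**Case $M\ge d$.** Write $\ell=\int_0^1\mathbf 1\{\ell>u\}\,du$. For fixed $u$, the event $\ell>u$ says that $-yf(x+\Pi_xr)$ lies in a fixed half-line.

Take $N\ge d$ samples. The breakpoints $-x_{ij}$ and $1-x_{ij}$ cut the space of $r$ into at most $(2N+1)^d$ boxes. On each box all $N$ scores are affine in $r$, so they produce at most $(eN/d)^d$ patterns. Shattering therefore requires $2^N\le(2N+1)^d(eN/d)^d$, which gives $N\le Cd\ln(1+d)=CD$. Apply the VC bound and integrate over $u$.

Without clipping there is a single parameter $\langle w,r\rangle$ and no breakpoint. The same argument then gives $C/\sqrt n$.

**Case $M<d$.** By symmetrization, the quantity to be bounded is at most
$$\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{r\in\mathcal K}\sum_i\gamma_i\,\ell(r,z_i),$$
where the $\gamma_i$ are independent standard Gaussians. Fix the sample and define
$$\beta_{ij}=\max_{r\in\mathcal K}|v_j(x_i,r)|,\quad \rho_i^2=\sum_j\beta_{ij}^2,\quad S_j^2=\sum_i\beta_{ij}^2,\quad S^2=\sum_{i,j}\beta_{ij}^2 .$$
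Since $\mathcal K$ is a box, $\mathbb ES^2\le n\varrho^2$.

Put $E_i(r)=\langle w,v(x_i,r)\rangle$ and $\psi_i(t)=\psi(-y_i(f(x_i)+t))$. Then $|E_i|\le\rho_i$, each $\psi_i$ is monotone and $L$-Lipschitz, and
$$\ell(r,z_i)=\psi_i\big(\langle w,r\rangle-E_i(r)\big).$$

*Step 1: partition the box.* Let $k=\lceil M^2/d\rceil$. The vector $(v_j(x_i,r))_{i\le n}$ depends only on $r_j$. It is continuous and coordinatewise nondecreasing in $r_j$, and its total increment has norm at most $2S_j$.

Nonnegative vectors satisfy $\|a+a'\|^2\ge\|a\|^2+\|a'\|^2$. Cutting greedily therefore divides the $j$-th side of $\mathcal K$ into at most $k$ intervals, each with increment of norm at most $2S_j/\sqrt k$. Their products give at most $k^d$ cells.

*Step 2: the reflected part on one cell.* For $a\in\mathbb R^n_+$,
$$\mathbb E\sup_{s\ge0}\Big|\sum_i\gamma_i(a_i-s)_+\Big|\le2\|a\|. \tag{3}$$
To see this, order the $a_i$ decreasingly. Then $(a_i-s)_+=\theta_ia_i$ with $1\ge\theta_1\ge\theta_2\ge\dots\ge0$. Summation by parts bounds the sum by $\max_l|\sum_{i\le l}\gamma_ia_i|$, and Doob's inequality gives (3).

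For $r_j$ in an interval $[t_0,t_1]$ of the partition,
$$v_j(x_i,r)=\text{const}_i+\big(a_i-(t_1-r_j)\big)_+-\big(a'_i-(r_j-t_0)\big)_+ .$$
Here $a_i,a'_i\ge0$ are the increments across the interval of the two monotone terms of $v_j$. Thus $\|a\|,\|a'\|\le2S_j/\sqrt k$. By (3) and Cauchy–Schwarz, every cell $\mathcal C$ satisfies
$$\mathbb E\sup_{r\in\mathcal C}\langle\gamma,-E(r)\rangle\le\sum_j|w_j|\frac{8S_j}{\sqrt k}\le\frac{8S}{\sqrt k}. \tag{4}$$

*Step 3: the unclipped part.* Write $L\langle w,r\rangle=h(r)+\theta(r)$ with $h\in\mathbb Z$ and $\theta\in[0,1)$. Put $F_i=\theta-LE_i$ and $J_i=1+\lceil L\rho_i\rceil$. Then $|F_i|\le J_i$ and $\ell(r,z_i)=\psi_i((h+F_i)/L)$. Define
$$\Psi(h)=\sum_i\sum_{|l|\le J_i}\big|\psi_i((h+l)/L)-\psi_i(-\infty)\big| .$$
This function is nondecreasing, with values between $0$ and $\sum_i(2J_i+1)\le5n+2L\sqrt n\,S$.

For integers $h<h'$, the intervals $[h+l,h'+l]$ with $|l|\le J_i$ cover $[h+F_i,h'+F_i]$. By monotonicity,
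$$\sum_i\big|\psi_i((h'+F_i)/L)-\psi_i((h+F_i)/L)\big|\le\Psi(h')-\Psi(h).$$
Each summand is at most $1$, so the same bound holds for the sum of squares. Consequently
$$\sum_i\big(\ell(r,z_i)-\ell(r',z_i)\big)^2\le2\|F(r)-F(r')\|^2+2\big|\Psi(h(r))-\Psi(h(r'))\big| .$$
Let $W$ be an independent Brownian motion. Apply Sudakov–Fernique with the comparison process $\sqrt2\,(\langle\gamma,F(r)\rangle+W_{\Psi(h(r))})$. Using (4) and $\mathbb E\sup_{[0,T]}W\le\sqrt T$, we get
$$\mathbb E\sup_{r\in\mathcal C}\sum_i\gamma_i\ell(r,z_i)\le\sqrt2\Big(\sqrt n+\frac{8LS}{\sqrt k}+\sqrt{5n+2L\sqrt n\,S}\Big).$$

*Step 4: combine the cells.* Each supremum is $\sqrt n$-Lipschitz in $\gamma$. Maximizing over the cells therefore adds at most $\sqrt{2nd\ln k}$. Averaging over the sample gives the bound
$$\frac C{\sqrt n}\Big(1+\frac M{\sqrt k}+\sqrt M+\sqrt{d\ln k}\Big).$$
Finally, $M^2/k\le\min\{M^2,d\}\le D/\ln2$, $M\le1+\min\{M^2,d\}$, and $d\ln k\le D$. This proves the uniform bound.

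The bound on $\tau_W$ is immediate, and the bound on the regret follows from (1). ∎

### A.3 Proof of Lemma 1

For $m$ below any fixed constant, take $G=K=1$, $\mathsf c(1,1)=1$ and $\mathsf c(1,2)=-1$, with the other entries arbitrary.

For large $m$, take $G=\lfloor m/2\rfloor$ and $K=\lfloor\frac12\log_2m\rfloor$, and choose the vectors independently and uniformly. Suppose the property fails. By Hall's theorem there are $l$ indices $g$, targets $u_g$ for them, and a set of $m-l+1\ge m/2$ indices $j$, such that $\mathsf c(g,j)\ne u_g$ for all these pairs. A union bound shows that this has probability at most
$$\sum_{l\ge1}(G2^Km)^l\exp(-l\,m\,2^{-K}/2)\le\sum_{l\ge1}\big(m^{5/2}e^{-\sqrt m/2}\big)^l .$$
This is less than $1$ for large $m$. ∎

### A.4 Proof of Lemma 2

Each of the $m-G$ unused indices contributes $4g$. The index $j=\pi(h)$ contributes
$$\big(2(g-h)+\alpha_j+1\big)_++\big(2(g-h)-\alpha_j-1\big)_+ .$$
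This equals $4(g-h)$ for $h<g$, equals $1+\alpha_j$ for $h=g$, and equals $0$ for $h>g$. Summing gives the identity. The remaining claims follow from $1\le g\le G\le m/2$. ∎

### A.5 Proof of Theorem 2

Put $\eta=\varrho/\sqrt d\le\varepsilon/4$, $\lambda=L\eta$, $p=\lfloor d/8\rfloor\ge d/16$ and $\kappa=2^{-11}$. Since $M\ge1$, we have $D\ge\ln2$. It therefore suffices to prove $\mathrm{Reg}\ge c\min\{1,\sqrt{D/n}\}$.

*Step 1: parameters.* We choose an integer $m\ge2$, a power of two $B$, an integer $\nu\ge1$ with $2mB\nu\le p$, and a unit $0<\delta\le\eta/(8m)$. Take $G,K$ from Lemma 1 and put $N=GKB$. We require
$$N\ge cD,\qquad\text{and}\qquad L\nu\delta\sqrt{B/d}=\kappa\ \text{ if }L<\infty. \tag{5}$$
A suitable $\delta$ exists whenever $\kappa^*:=\lambda\nu\sqrt{B/d}/(8m)\ge\kappa$.

- **$\lambda<1$.** Take $m=2$, let $B$ be the largest power of two at most $\max\{1,\lambda^2p/4\}$, and put $\nu=\lfloor p/(4B)\rfloor$. Then $M^2/128\le B\le M^2$ and $\nu\ge d/(128B)$. Hence $\kappa^*\ge M/(2048\sqrt B)\ge\kappa$ and $N\ge M^2/128\ge D/128$.
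- **$1\le\lambda<\infty$.** Take $m=\max\{2,\lfloor\min\{\lambda^2,d\}^{1/4}\rfloor\}$ and $\nu=1$. Then $m\le2\sqrt\lambda$, and $2m\le p$ because $d\ge64$. Let $B$ be the largest power of two with $2mB\le p$, so that $B\ge d/(64m)$. Hence $\kappa^*\ge\lambda/(64m^{3/2})\ge\kappa$ and $N\ge c\,d\ln m\ge c'D$.
- **$L=\infty$.** Take $m=\lfloor p/2\rfloor$, $B=\nu=1$ and $\delta=\eta/(8m)$. Then $N\ge c\,m\ln m\ge c'D$.

*Step 2: images.* Let $H$ be a $B\times B$ Hadamard matrix. For each $i=(g,k,h)\in[G]\times[K]\times[B]$ we define two images $x_i^+$ and $x_i^-$. They have three kinds of pixel.

- **Code pixels.** For each block $\beta\in[B]$ and each pair $(j,\pm)$ with $j\in[m]$, there are $\nu$ pixels. In both images they have value $\delta(2g\pm H_{h\beta}\,\mathsf c_k(g,j))$, which lies in $[0,\eta/4]$.
- **Erasable pixels.** There are $p$ of these. They have value $\eta$ in $x_i^+$ and $0$ in $x_i^-$.
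- **Offset pixels.** These are the remaining $d'\ge3d/4$ pixels. With $\Phi_g=\nu B\delta\,\phi(g)$, they have value $(d/2-\Phi_g-p\eta/2)/d'\in[0,2/3]$ in both images.

By Lemma 2, the sum $T_g$ of the code pixels satisfies $0\le\Phi_g\le T_g\le p\eta/4$. Therefore
$$\sqrt d\,f_0(x_i^-)=T_g-\Phi_g-p\eta/2\le-p\eta/4,\qquad \sqrt d\,f_0(x_i^+)\ge p\eta/2 .$$
Give $x_i^\pm$ the label $\pm1$. Both images then have margin at least $\varrho/64$.

Let $\ell_i^\pm(r)$ be their losses, and put $\Delta_i=\ell_i^+-\ell_i^-\in[-1,1]$. We have $x_i^+\ge x_i^-$ coordinatewise, and clipping preserves this order. By (2),
$$\ell_i^+(r)+\ell_i^-(r)\le1\quad\text{for every }r. \tag{6}$$

*Step 3: a good perturbation for each sign pattern.* Given $\sigma\in\{\pm1\}^N$, write $\sigma_{g,k}=(\sigma_{g,k,h})_{h\le B}$. Put
$$u_{g,k}=\operatorname{sign}(H^\top\sigma_{g,k})\in\{\pm1\}^B,\qquad \zeta_{g,k}=Hu_{g,k}/\sqrt B,$$
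with $\operatorname{sign}0=1$. For each block $\beta$, Lemma 1 gives an injection $\pi_\beta$ with $\mathsf c_k(g,\pi_\beta(g))=-u_{g,k,\beta}$ for all $g,k$.

Define $r_\sigma\in\mathcal K$ as follows. On block $\beta$ it equals $-\delta s_{j,\pm}$, where $s$ is built from $\pi_\beta$ as in Lemma 2. It equals $-\eta$ on erasable pixels and $p\eta/(2d')$ on offset pixels.

After clipping, the erasable pixels vanish, so $x_i^+$ and $x_i^-$ become the same image. The offset pixels sum to $d/2-\Phi_g$. By Lemma 2, the code pixels sum to $\Phi_g-\nu\delta(Hu_{g,k})_h$. The common score is therefore $-\nu\delta\sqrt{B/d}\;\zeta_i$.

If $L=\infty$, then $\zeta_i=\sigma_i$, so $\Delta_i(r_\sigma)=\sigma_i$. If $L<\infty$, then (5) gives $\Delta_i(r_\sigma)=\chi(\kappa\zeta_i)$. In both cases (6) is an equality at $r_\sigma$.

Let $\sigma$ be uniform. Orthogonality gives $\sum_i\zeta_i^2=N$. Also $\langle\sigma_{g,k},\zeta_{g,k}\rangle=\|H^\top\sigma_{g,k}\|_1/\sqrt B$. A sum $X$ of $B$ independent signs satisfies
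$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt{B/3}.$$
Hence $\mathbb E\sum_i\sigma_i\zeta_i\ge N/2$. Since $|\chi(t)-t|\le t^2/4$ for all $t$, in both cases
$$\mathbb E\,\frac1N\sum_i\sigma_i\Delta_i(r_\sigma)\ge\frac\kappa2-\frac{\kappa^2}4\ge\frac\kappa4=:c_1 . \tag{7}$$

*Step 4: distributions.* Put $\alpha=\frac{c_1}2\min\{1,\sqrt{N/n}\}$. The distribution $P_\sigma$ is the following mixture.

- With probability $1/4$, it outputs the white image with label $+1$.
- With probability $1/4$, it outputs the black image with label $-1$.
- Otherwise it picks $i$ uniformly, and outputs $(x_i^\pm,\pm1)$ with probability $(1\pm\alpha\sigma_i)/2$.

Claim 1 holds by Step 2. The white and black images give $\mathbb E\mathcal K\supseteq[-\varepsilon/4,\varepsilon/4]^d\supseteq\mathcal K$, and $\|v\|\le\|r\|\le\varrho$ on $\mathcal K$. This proves claim 2.

Under any perturbation, the white and black images keep a margin of at least $(1/2-\varepsilon)\sqrt d\ge12\varrho$. Since $L\varrho\ge1$, their loss is zero. By (6), the population loss under $P_\sigma$ satisfies
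$$R_\sigma(r)\le\frac14+\frac\alpha{4N}\sum_i\sigma_i\Delta_i(r), \tag{8}$$
with equality at $r_\sigma$.

*Step 5: testing.* We may reveal the index $i$ of each sample to the algorithm. Flipping one sign $\sigma_i$ then changes the law of one sample by a KL divergence of
$$\frac\alpha{2N}\ln\frac{1+\alpha}{1-\alpha}\le\frac{2\alpha^2}N .$$
By Pinsker's inequality, the laws of $n$ samples differ by at most $\alpha\sqrt{n/N}\le c_1/2$ in total variation. As $|\Delta_i|\le1$, it follows that $\mathbb E[\sigma_i\Delta_i(\hat r)]\le c_1/2$ for every $i$. With (7) and (8),
$$\mathbb E\big[R_\sigma(r_\sigma)-R_\sigma(\hat r)\big]\ge\frac{\alpha c_1}8=\frac{c_1^2}{16}\min\Big\{1,\sqrt{N/n}\Big\}.$$
Some $\sigma$ attains at least this average. Claim 3 now follows from (5) and (1). ∎

### A.6 Proof of Proposition 2

Clipping is coordinatewise nondecreasing. So $r^+$ maximizes the loss of every negative sample at once, and $r^-$ does the same for every positive sample. Losses are nonnegative, so $R_Z(r)\le R_Z(r^+)+R_Z(r^-)$ for all $r\in\mathcal K$. ∎

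### A.7 Proof of Lemma 3

We use the hardness of Label Cover in its regular form (Arora et al. 1998; Raz 1998; Feige 1998). There are constants $q$ and $\Delta$ for which the following is NP-hard. The input is a bipartite graph on $U\cup V$ with a map $\pi_{uv}:[q]\to[q]$ on each edge. All vertices of $U$ have equal degree, and all vertices of $V$ have degree $\Delta$. A labeling of the vertices by $[q]$ satisfies an edge if $\pi_{uv}$ maps the label of $u$ to the label of $v$. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most a $1/100$ fraction.

Put $k=|U|$ and index the variables by $U\times[q]$. A vector $b$ defines the sets $S_u=\{a:b_{u,a}=1\}$. We create one inequality for each edge $(u_0,v)$ and each map $\omega:[q]\to[4]$. For neighbors $u$ of $v$, let
$$X_u=\big|\{a\in S_u:\omega(\pi_{uv}(a))=1\}\big| .$$
The inequality is
$$\langle c_i,b\rangle:=|S_{u_0}|+q\sum_{u\sim v}(X_{u_0}-X_u)\ \ge\ 1 .$$
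The list has polynomial length, and $\|c_i\|_1\le A:=q+2q^2\Delta$.

For a uniform edge, $u_0$ is uniform in $U$. Given $v$, it is also uniform among the neighbors of $v$. So the average of $\langle c_i,b\rangle$ is $|b|/k$ for every $b$, and the average of the $c_i$ is $\mathbf 1/k$.

*Completeness.* Given a perfect labeling, let $S_u$ consist of the label of $u$. All $X_u$ with $u\sim v$ are then equal, so $\langle c_i,b\rangle=1$.

*Soundness.* Let $|b|=k$, and choose an inequality uniformly. Then $\Pr(X_{u_0}\ge1)\le\mathbb E|S_{u_0}|/4=1/4$.

Suppose that $X_{u_0}=0$ and the inequality holds. Since $|S_{u_0}|\le q$, we must have $S_{u_0}\ne\emptyset$ and $X_u=0$ for all $u\sim v$. In other words, $\omega$ avoids the value $1$ on $T_v=\bigcup_{u\sim v}\pi_{uv}(S_u)$. When $|T_v|\ge10$, this has probability at most $(3/4)^{10}<0.06$.

To handle smaller $T_v$, label each $u$ by an element of $S_u$ and each $v$ by a random element of $T_v$, whenever these sets are nonempty. An edge with $S_{u_0}\neq\emptyset$ and $|T_v|\le9$ is then satisfied with probability at least $1/9$. Such edges therefore form at most a $0.09$ fraction.

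In total, at most a fraction $0.25+0.06+0.09<1/2$ of the inequalities hold. ∎

### A.8 Proof of Theorem 3

Take an instance of Lemma 3. Fix an integer $Q\ge14A$ such that $\delta=\varepsilon/Q$ is the reciprocal of an integer. Put $\Lambda=2/\delta$ and $d=14m$.

*Step 1: images.* Each inequality $i$ gives a positive image $x_i^+$ and a negative image $x_i^-$. The *gain* of a pixel is its decrease in $x_i^+$, or its increase in $x_i^-$, in units of $\delta$. The table gives the gains for a perturbation $\delta t$ with $|t|\le Q$, where $t_-=(-t)_+$. A "free" value lies in $[\varepsilon,1-\varepsilon]$ and is fixed in Step 3.

| Type | Number | Value in $x_i^+$ | Value in $x_i^-$ | Gain on $x_i^+$ | Gain on $x_i^-$ |
|---|---|---|---|---|---|
| Variable $j$ | $m$ | $1-\delta(A-c_{ij})$ | $\delta(A+c_{ij})$ | $-\min\{t,A-c_{ij}\}$ | $\max\{t,-A-c_{ij}\}$ |
| P | $4m$ | free | $0$ | $-t$ | $t_+$ |
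| N | $4m$ | $1$ | free | $t_-$ | $t$ |
| O | $5m$ | $0$ | $1$ | $-t_+$ | $-t_-$ |

Neither the gains nor the expected constraint depend on the free values.

In both settings, $t$ ranges over a common interval $[-Q_1,Q_2]$ on the variable pixels. Its lower limit on P is $-Q_0$, and its upper limit on N is $Q_0$. For the full box, $Q_0=Q_1=Q_2=Q$. For the expected constraint, the average $\mathbf 1/k$ of the $c_i$ gives
$$Q_0=\frac Q2,\qquad Q_1=\frac{Q+A+1/k}2,\qquad Q_2=\frac{Q+A-1/k}2 .$$
In both settings $Q_0,Q_1,Q_2\in[Q/2,Q]$ and $|Q_1-Q_2|\le1/k$.

*Step 2: canonical perturbations.* For $b\in\{0,1\}^m$, the *canonical* perturbation has $t=Q_2$ on variables with $b_j=1$ and $t=-Q_1$ on the other variables. It has $t=-Q_0$ on P, $t=Q_0$ on N, and $t=0$ on O. With $\Sigma_i=\sum_jc_{ij}$, its total gains are
$$G_i^+=4mQ_0+Q_1(m-|b|)-A|b|+\langle c_i,b\rangle,$$
$$G_i^-=4mQ_0+Q_2|b|-A(m-|b|)-\Sigma_i+\langle c_i,b\rangle .$$
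Let $\mu_i^\pm$ be these expressions with $|b|$ replaced by $k$ and $\langle c_i,b\rangle$ replaced by $1/2$. Because $m=qk$, the $\mu_i^\pm$ are multiples of $1/2$. They lie in $[\frac{12}7mQ,\,6mQ]$.

*Step 3: margins.* Choose the free values so that the pixels of $x_i^\pm$ sum to $d/2\pm\delta\mu_i^\pm$. The variable pixels contribute within $m\varepsilon/7$ of $m$ in $x_i^+$, and within $m\varepsilon/7$ of $0$ in $x_i^-$. The required average free value is therefore within $(6+1/7)\varepsilon/4<0.2$ of $1/2$. It can be realized by multiples of $1/\Lambda$ in $[\varepsilon,1-\varepsilon]$.

The clean margins are $\delta\mu_i^\pm/\sqrt d\ge\varepsilon\sqrt d/10$, as required.

Call the total gain minus $\mu_i^\pm$ the *excess* $e_i^\pm$. The loss of $x_i^\pm$ is $\psi_L(\delta e_i^\pm/\sqrt d)$. By the assumption on $L$, the loss is $1$ if the excess is at least $1/2$, and $0$ if it is at most $-1/2$. For a canonical perturbation,
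$$\begin{aligned}e_i^+&=-(Q_1+A)(|b|-k)+\langle c_i,b\rangle-\tfrac12,\\ e_i^-&=\phantom{-}(Q_2+A)(|b|-k)+\langle c_i,b\rangle-\tfrac12 .\end{aligned} \tag{9}$$

If $|b|\ne k$, every image of one class has excess at most $-1/2$, so $R_Z\le1/2$. If $|b|=k$, then $R_Z$ is exactly the fraction of inequalities that $b$ satisfies. This proves completeness, and it proves soundness for canonical perturbations.

*Step 4: all other perturbations.* Round $r\in\mathcal K$ to the canonical perturbation in which $b_j=1$ exactly when $t\ge0$ on variable $j$. Call a pixel *bad* if it is a variable with $|t|<2A$, a P pixel with $t>0$, or an N pixel with $t<0$.

The table shows that rounding a pixel that is not bad decreases no gain. If no pixel is bad, $R_Z(r)$ is therefore at most the value of a canonical perturbation.

Otherwise, fix $i$ and consider the sum of the two gains at a bad pixel.

- At a variable, the sum is at most $2A$ before rounding and at least $Q/2-2A$ after it.
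- At a P or N pixel, the sum is $0$ before rounding and $Q_0\ge Q/2$ after it.

Thus rounding increases $e_i^++e_i^-$ by at least $Q/2-4A\ge3A$. By (9), after rounding,
$$e_i^++e_i^-\le\frac mk+2A-1\le3A .$$
So $e_i^++e_i^-\le0$ before rounding. By (2), the two losses sum to at most $1$ for every $i$. Hence $R_Z(r)\le1/2$. ∎

## Appendix B. Related Work

**Transferability of UAPs.** The gap, the reflected vector and the expected constraint are taken from Jin et al. (2026). Their bound is stated for general smooth victims and one algorithm. Theorem 1 is restricted to linear victims but covers all algorithms. Moosavi-Dezfooli et al. (2017b) note the barrier of one half for unclipped linear classifiers. Time-independent gap bounds for Langevin methods are given by Farghly and Rebeschini (2021) and Harel et al. (2025). Such bounds control $\tau_W$, whereas Theorem 2 concerns $\tau_W+\xi$. We know of no earlier minimax lower bound or hardness result for UAPs that is caused by clipping alone.

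**Statistical tools.** Contraction arguments (Bartlett and Mendelson 2002) give an upper bound of order $L\varepsilon\sqrt{d/n}$ here. Cell counting (Goldberg and Jerrum 1995) gives $\sqrt{d\ln d/n}$, and we use it for the case $M\ge d$. Theorem 1 replaces $\varepsilon\sqrt d$ by the size of the reflected vector and improves on both bounds in the intermediate regime.

Lemma 1, and the idea of placing groups of points along the diagonal, are due to Gillibert, Lachmann, and Müllner (2020). They localize with intervals on a torus. Here only monotone clipped responses are available, and Lemma 2 supplies the localization. Hadamard matrices are a standard way to create margins. The testing step is Assouad's method, as used for classification by Devroye and Lugosi (1995).

**Hardness.** Guruswami and Raghavendra (2009) and Feldman et al. (2009) show that agreement $1-\delta$ with a halfspace is NP-hard to distinguish from agreement at most $1/2+\delta$. Perfect agreement in that problem is decidable by linear programming. In Theorem 3 the halfspace is fixed, clipping supplies the nonconvexity, and both error terms disappear. Feasible subsystems over discrete variables were studied by Amaldi and Kann (1995). Lemma 3 is a Label Cover reduction of the usual kind, with the regularity that our images require.
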